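\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tabularx}
\usepackage{microtype}
\usepackage{cite}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\card}{card}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}
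\newcommand{\ind}{\mathbb I}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cV}{\mathcal V}
\newcommand{\cX}{\mathcal X}

\title{Linear and Instance-Optimal Flip Bounds for\\ Well-Conditioned Absolute Value Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-flip method solves the absolute value equation $Ax-|x|=b$ by
reversing, one at a time, signs that disagree with the solution of the
current linear system. Existing linear bounds on the number of flips need
structural hypotheses, such as contraction in the infinity norm. We show
that conditioning alone suffices. We introduce a randomized ratio-test
rule with restarts that terminates almost surely whenever the equation is
uniquely solvable for every $b$. For fixed $1\le p<\infty$, its expected
number of flips is $\mathcal O(\chi^{p+1}\log^2(2\chi)\,s)$, where $s\le n$
is the support size of the solution and $(\chi-1)/2$ is the
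Zamani--Hlad\'ik condition number in the $p$-norm. The bound is uniform in
$b$ and in the initial signs. Given an upper bound on $\chi$, the rule
needs in expectation only a constant number of flips, depending on that
bound and on $p$, per initially incorrect sign. It is then optimal on every
instance up to a factor independent of the dimension. The results cover the
Mangasarian--Meyer class $\|A^{-1}\|_2<1$ and, after a diagonal scaling,
conditioning in the infinity norm. They also give a principal pivoting
method that solves every well-conditioned P-matrix linear complementarity
problem in $\mathcal O(n)$ expected pivots. For rules that observe only the
solutions of the linear systems, the exponent of $\chi$ cannot be lower
than $p$. Finally, we answer a question of Chen and Xia: under uniform
polarity with ratio $\kappa$ and no norm assumption, their two
deterministic greedy rules stop within $2s\kappa\ln(2\kappa)$ flips.
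\end{abstract}
\noindent\textbf{Keywords:} absolute value equation; single flip; condition
number; randomized pivot rule; P-matrix; linear iteration bound.

\section{Introduction}\label{sec:introduction}
Given $A\in\R^{n\times n}$ and $b\in\R^n$, the absolute value equation (AVE)
asks for a vector $x$ with
\begin{equation}\label{eq:ave}
 Ax-|x|=b.
\end{equation}
The problem is NP-hard and is equivalent to the linear complementarity
problem (LCP) \cite{mang2007,mame2006}; see \cite{survey} for an overview.
It has exactly one solution for every $b$ if and only if $A-\Xi$ is
nonsingular for all diagonal matrices $\Xi$ with entries in $[-1,1]$. On
this class, Zamani and Hlad\'ik \cite{zahl2023} introduced the condition
number $\gamma_p=\max_\Xi\|(A-\Xi)^{-1}\|_p$, which bounds the error of an
approximate solution in terms of its residual. We work with
$\chi_p=1+2\gamma_p$.

A single-flip method maintains a signature $z\in\{-1,1\}^n$ and the
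candidate $x(z)=(A-\Diag(z))^{-1}b$. At each step it reverses one sign
with $z_ix_i(z)<0$. A step is a rank-one update, so a method that needs
$\mathcal O(n)$ flips solves \eqref{eq:ave} exactly with the same order of
work as Gaussian elimination. We ask for which equations this is possible.

Rohn's least-index rule \cite{rohn1989,rohn2009} terminates on the whole
uniquely solvable class. Chen and Xia \cite{chxi2026a} showed that it can
take exponentially many flips on arbitrarily well-conditioned instances.
They proved linear bounds for the Gauss--Southwell and steepest rules under
a polarity condition combined with $\|A^{-1}\|_\infty<1$, and left open
whether polarity alone is enough and how far the norm assumptions can be
relaxed. They later obtained the Gauss--Southwell bound
$n2^{1+4r/(1-r)^2}$ for $\|A^{-1}\|_\infty\le r<1$ \cite{chxi2026b}.
Linear bounds also follow from the sign certificates of Radons and Rump
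when $\rho(|A^{-1}|)<1/2$ \cite{raru2022,chxi2026a}, and they are known for
LCPs with a K-matrix \cite{ffgl2009} or an $n$-step vector \cite{pach1985}.

Each of these results needs a sign condition or a contraction of
infinity-norm type. None of them covers the standard solvability condition
$\|A^{-1}\|_2<1$ of Mangasarian and Meyer \cite{mame2006}. The rules
themselves are an obstacle. The steepest rule can cycle when
$\|A^{-1}\|_1<1$ \cite{chxi2026a}, the Gauss--Southwell rule can cycle on a
strongly monotone instance \cite{chxi2026b}, and flipping a uniformly random
mismatch can take more than exponential expected time on a P-matrix LCP
\cite{morr2002}. Interior point methods \cite{kmny1991,nave2026} and recent
algorithms for contraction maps \cite{faki2026,fear2026} run in polynomial
time on wider classes, but they do not proceed by flips and do not yield a
linear number of rank-one updates.

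We prove that no structure beyond a bounded condition number is needed.
Our contributions are the following.

\begin{itemize}
\item We introduce the \emph{restarted clock rule}, a randomized
single-flip rule that terminates almost surely on the whole uniquely
solvable class. For every $1\le p<\infty$, every $b$ and every initial
signature, it makes $\mathcal O(p\,\chi_p^{p+1}\log^2(2\chi_p)\,s)$ expected
flips, where $s$ is the support size of the solution
(Theorem~\ref{thm:main}(i)). The rule does not use the value of $\chi_p$.

\item With one parameter chosen from an upper bound on $\chi_p$, the
expected number of flips is at most a constant times the number of
initially incorrect signs (Theorem~\ref{thm:main}(ii)). Every single-flip
method must reverse each of these signs, so the trajectory is within a
dimension-free factor of the shortest one. For rules that see only the
candidates, we prove a lower bound of $(\chi_p-1)^ps/2$.

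\item We derive linear bounds for $\|A^{-1}\|_p\le r<1$, for
$\rho(|A^{-1}|)\le r<1$, for bounded $\chi_\infty$, and for all P-matrix
LCPs whose principal pivot transforms have bounded norm.

\item We show that the Gauss--Southwell and steepest rules make at most
$2s\kappa\ln(2\kappa)$ flips under uniform polarity with ratio $\kappa$
(Theorem~\ref{thm:polarity}). The previous bound under this hypothesis was
$\mathcal O(ns\kappa\log(1+\kappa))$ \cite{chxi2026a}.
\end{itemize}

Several ingredients have precedents. Between restarts, our rule follows
the classical path of Katzenelson \cite{katz1965} and Lemke
\cite{lemk1965}, which can be exponentially long \cite{murt1978}.
Randomizing a parametric path in order to bound its expected length is the
approach of Kelner and Spielman \cite{kesp2006} and of Dadush and H\"ahnle
\cite{daha2016} to linear programming. Lemma~\ref{lem:secant} is a form of
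the secant argument behind the error bounds in \cite{chxi2006,zahl2023},
and Lemma~\ref{lem:count} is a weighted variant of the amplitude counting
of Chen and Xia. The new step is to control the path by the random data on
the incorrect coordinates only, and to match the hazard rate of these data
to the norm. This removes the dimension from the estimate and requires no
potential function.

Section~\ref{sec:preliminaries} fixes notation and proves the basic
conditioning estimate. Section~\ref{sec:rule} defines the rule, and
Section~\ref{sec:linear} proves the upper and lower bounds.
Section~\ref{sec:classes} treats the classical matrix classes and the
polarity question. Section~\ref{sec:discussion} discusses cost and scope,
and Section~\ref{sec:conclusion} concludes.

\section{Basic definitions and preliminaries}\label{sec:preliminaries}
At no extra cost, we treat the generalized equation
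\begin{equation}\label{eq:gave}
 Ax-B|x|=b,\qquad A,B\in\R^{n\times n}.
\end{equation}
It contains \eqref{eq:ave}, the normalized form $x-C|x|=d$, and the LCP.

\subsection{Notation}
Let $[n]=\{1,\ldots,n\}$ and $S^c=[n]\setminus S$. For a vector $v$, the
vector $v_S\in\R^n$ agrees with $v$ on $S$ and is zero elsewhere.
Inequalities, absolute values, maxima, minima and positive parts $v_+$ of
vectors are taken componentwise. We write $e_i$ for the coordinate vectors,
$\one$ for their sum, $\rho(\cdot)$ for the spectral radius, and
$\ind\{\cdot\}$ for an indicator. An exponent $p$ is fixed throughout, and
$\|\cdot\|$ means the vector $p$-norm or its induced matrix norm. Unless
stated otherwise, $1\le p<\infty$.

\subsection{Signatures, candidates, and regularity}
Let $\cZ=\{-1,1\}^n$, and write $Z=\Diag(z)$ for $z\in\cZ$. Reversing the
entries of $z$ in $S$ gives $z^S$. Let $\cX$ be the set of diagonal
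matrices with entries in $[-1,1]$.

\begin{assumption}[Regularity]\label{ass:regular}
The matrix $A-B\Xi$ is nonsingular for every $\Xi\in\cX$.
\end{assumption}

This holds if and only if \eqref{eq:gave} has a unique solution for every
right-hand side \cite{wush2021}; see also \cite[Theorem~7]{survey}. We
assume it from now on. Denote the solution by $x^*$, and put $u=|x^*|$ and
$s=\card\{i:u_i>0\}$. For $z\in\cZ$, define
\[
 x(z)=(A-BZ)^{-1}b,\qquad w(z)=Zx(z),\qquad m(z)=(-w(z))_+,
\]
\[
 \cV_z=\{i:m_i(z)>0\},\qquad D(z)=\{i:z_ix_i^*<0\}.
\]
The \emph{mismatched} coordinates $\cV_z$ are visible to an algorithm,
whereas the \emph{incorrect} coordinates $D(z)$ are not. A signature is
\emph{terminal} if $m(z)=0$, and then $x(z)=x^*$. A single-flip rule
replaces a nonterminal $z$ by $z^{\{i\}}$ for some $i\in\cV_z$. We let $K$
be its total number of flips. Expectations refer only to the internal
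randomness of the rule.

It is convenient to use the matrices
\[
 Q_z=AZ-B=(A-BZ)Z .
\]
The $i$th column of $Q_z$ depends only on $z_i$. If $h\ge0$, then $y=Zh$
satisfies $Ay-B|y|=Q_zh$. For every $z\in\cZ$ we therefore have
\begin{equation}\label{eq:two}
 Q_zw(z)=b=Q_zu_{D(z)^c}+Q_{-z}u_{D(z)} .
\end{equation}

\subsection{The condition number and a secant estimate}
For $1\le p\le\infty$, set
\begin{equation}\label{eq:chi}
 H(\Xi)=(A-B\Xi)^{-1}B,\qquad
 \gamma_p=\max_{\Xi\in\cX}\|H(\Xi)\|_p,\qquad \chi_p=1+2\gamma_p .
\end{equation}
The maximum is attained at a signature matrix. Indeed, with $H=H(\Xi)$,
the Sherman--Morrison formula gives
$H(\Xi+te_ie_i^T)=H+\frac{t}{1-tH_{ii}}He_ie_i^TH$. By regularity the
denominator does not vanish while $\Xi+te_ie_i^T\in\cX$. Hence this matrix
moves monotonically along a line segment, and its norm is largest at an
endpoint. Below, $\chi$ is any number with $\chi\ge\chi_p$.

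\begin{lemma}[Secant estimate]\label{lem:secant}
Let $z\in\cZ$ and $Q_za+Q_{-z}a'=0$. Define $\mu_i=\min\{|a_i|,|a_i'|\}$ if
$a_ia_i'>0$, and $\mu_i=0$ otherwise. Then
\[
 \bigl\|\max\{|a|,|a'|\}\bigr\|\le\chi\|\mu\| .
\]
\end{lemma}

\begin{proof}
Put $y=Z(a-a')$ and $v=a+a'$. The hypothesis says $Ay=Bv$. Moreover,
\[
 |v|+|y|=2\max\{|a|,|a'|\},\qquad (|v|-|y|)_+=2\mu .
\]
Choose $\Xi\in\cX$ so that each $\Xi_{ii}y_i$ is the point of
$[-|y_i|,|y_i|]$ nearest to $v_i$. Then $|v-\Xi y|=2\mu$. From
$(A-B\Xi)y=B(v-\Xi y)$ we get $\|y\|\le2\gamma_p\|\mu\|$. The claim follows
because $\max\{|a|,|a'|\}\le|y|+\mu$.
\end{proof}

\begin{lemma}[Mismatches and incorrect amplitudes]\label{lem:mismatch}
For every $z\in\cZ$,
\[
 \chi^{-1}\|u_{D(z)}\|\le\|m(z)\|\le\chi\|u_{D(z)}\| .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:two}, Lemma~\ref{lem:secant} applies to $a=w(z)-u_{D(z)^c}$
and $a'=-u_{D(z)}$. If $a_ia_i'>0$, then $i\in D(z)$ and $a_i=w_i(z)<0$.
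Thus $\mu\le m(z)$ and $\mu\le u_{D(z)}$. Since $|a|\ge m(z)$ and
$|a'|=u_{D(z)}$, both inequalities follow.
\end{proof}

\section{The restarted clock rule: Formulation and termination}\label{sec:rule}
Lemma~\ref{lem:mismatch} shows that $\|m(z)\|$ measures the remaining
error. It need not decrease when a mismatch is flipped. We therefore
monitor it only to decide when to restart, and use a separate mechanism to
prevent cycling.

\subsection{Selection by clocks}
Give each coordinate a clock $h_i\ge0$ that moves with velocity $w_i(z)$.
Mismatched clocks run down, and strictly matched clocks run up. A sign is
reversed when its clock reaches zero.

\par\medskip
\noindent\makebox[\linewidth][c]{\fbox{\begin{minipage}{0.92\linewidth}
\textbf{Clock step:}
\[
 i\in\argmin_{j\in\cV_z}\frac{h_j}{m_j(z)},\qquad
 \delta=\frac{h_i}{m_i(z)},\qquad
 h\leftarrow h+\delta w(z),\qquad z\leftarrow z^{\{i\}}.
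\]
\end{minipage}}}
\par\medskip

Algorithm~\ref{alg:clock} draws the clocks from Weibull distributions and
redraws them whenever the mismatch norm has been halved. The distributions
are exponential for $p=1$ and Rayleigh for $p=2$. With $\theta=1$, all
clocks have the same law. A smaller $\theta$ makes the rule more reluctant
to move away from the initial signature.

\begin{algorithm}[ht]
\caption{Restarted clock rule}\label{alg:clock}
\begin{algorithmic}[1]
\REQUIRE $A,B,b$, a signature $z^{(0)}$, an exponent $p\in[1,\infty)$, and $\theta\in(0,1]$.
\STATE Set $z=z^{(0)}$ and compute $w(z)$ and $m(z)$.
\WHILE{$m(z)\ne0$}
 \STATE Set $R=\|m(z)\|_p$. Set $\lambda_i=\theta$ if $z_i=z_i^{(0)}$, and $\lambda_i=1$ otherwise.
 \STATE Draw independent $c_1,\ldots,c_n>0$ with $\PP(c_i>t)=\exp(-\lambda_it^p)$. Set $h=c$.
 \REPEAT
  \STATE Make one clock step and update $w(z)$ and $m(z)$.
 \UNTIL{$\|m(z)\|_p\le R/2$}
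\ENDWHILE
\RETURN $x(z)$.
\end{algorithmic}
\end{algorithm}

One pass through the outer loop is a \emph{phase}. The first flip of a
phase selects $i$ with probability proportional to $\lambda_im_i(z)^p$.
The later flips are determined by the same clocks.

\subsection{The path of a phase and finite termination}
Fix a phase with starting signature $\bar z$ and initial clocks $c$. Its
\emph{continued run} consists of clock steps, without any restart, until a
terminal signature is reached. The phase is an initial part of this run.
The \emph{time} of a flip is the sum of the step lengths $\delta$ up to and
including that flip. For $z\in\cZ$ and $\tau\in\R$, put
\begin{equation}\label{eq:hz}
 h^z(\tau)=Q_z^{-1}(Q_{\bar z}c+\tau b)=Q_z^{-1}Q_{\bar z}c+\tau w(z).
\end{equation}
Call $c$ \emph{generic} if, for every $z$, no coordinate of $h^z(0)$ is
zero and no two coordinates of $h^z(\tau)$ vanish at the same $\tau$. The
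matrices $Q_z^{-1}Q_{\bar z}$ are nonsingular, so the nongeneric vectors lie
in finitely many hyperplanes. Thus $c$ is generic almost surely.

\begin{lemma}[The continued run]\label{lem:path}
Let $c>0$ be generic. The continued run visits no signature twice. Let
$z(\tau)$ be its signature after all flips of time at most $\tau$. Then
$h^{z(\tau)}(\tau)\ge0$ for all $\tau\ge0$. For all but finitely many
$\tau\ge0$, no other signature $z$ satisfies $h^z(\tau)\ge0$.
\end{lemma}

\begin{proof}
We claim that $h\ge0$ and $Q_zh=Q_{\bar z}c+\tau b$ throughout the run.
This holds initially. Adding $\delta w(z)$ to $h$ adds $\delta b$ to $Q_zh$,
and the ratio test keeps $h$ nonnegative. Flipping $i$ changes only column
$i$ of $Q_z$, at a moment when $h_i=0$. The claim follows, so the clock
vector always equals $h^z(\tau)$.

The matrices $A-BZ$ before and after a flip of $i$ differ only in column
$i$. Their determinants have the same sign because $\cX$ is connected. By
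Cramer's rule, $x_i$ keeps its sign, so $i$ is not mismatched after the
flip. By genericity all other clocks are positive at this moment. Hence the
flip times strictly increase. If $i$ is flipped at signature $z$ and time
$\tau$, then $h_i^z(\tau')<0$ for all $\tau'>\tau$, so $z$ never recurs. The
run therefore reaches a terminal signature. There $w(z)\ge0$, and the
clocks remain nonnegative at all later times.

Finally, $h^z(\tau)\ge0$ implies that $Zh^z(\tau)$ is the unique solution of
\eqref{eq:gave} with right-hand side $Q_{\bar z}c+\tau b$. By genericity this
solution has a zero coordinate for only finitely many $\tau$. At every
other time it determines $z$.
\end{proof}

\begin{corollary}[Finite termination]\label{cor:finite}
Almost surely, Algorithm~\ref{alg:clock} returns $x^*$ after at most $2^n$
phases, each of which is finite.
\end{corollary}

\begin{proof}
Each phase ends by Lemma~\ref{lem:path}. The starting signatures of the
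phases have strictly decreasing mismatch norms, so they are distinct.
\end{proof}

\section{Linear bounds from conditioning alone}\label{sec:linear}
We first bound the movement of the clocks during a phase. We then convert
this deterministic bound into an expected flip count and sum over the
phases. The constants used in this section are
\begin{equation}\label{eq:constants}
 \varepsilon=\frac1{2\chi^3},\qquad
 \Gamma=2\chi^{p+1}\Bigl(1+p\ln\frac1\varepsilon\Bigr),\qquad
 \ell=\lceil3+5\log_2\chi\rceil,\qquad
 \Lambda=2\Gamma\ell .
\end{equation}
In particular, $\Lambda=\mathcal O(p\,\chi^{p+1}\log^2(2\chi))$ with an
absolute implied constant.

\subsection{Localization to the incorrect coordinates}
For a phase starting at $\bar z$, write $\bar D=D(\bar z)$ and
\begin{equation}\label{eq:phi}
 \phi(\tau)=\Bigl(\sum_{i\in\bar D}\min\{c_i,\tau u_i\}^p\Bigr)^{1/p}.
\end{equation}
A direct perturbation bound would involve $\|c\|$, which grows with $n$.
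The next lemma replaces $\|c\|$ by $\phi(\tau)$.

\begin{lemma}[Localization]\label{lem:local}
Let $\tau>0$, $z\in\cZ$ and $h=h^z(\tau)\ge0$. With
$S=\{i:z_i=\bar z_i\}$,
\begin{equation}\label{eq:local}
 \|(c_S-h_S)_+\|\le\chi\phi(\tau),\qquad
 \|m(z)\|\le\chi^2\,\frac{\phi(\tau)}{\tau}.
\end{equation}
\end{lemma}

\begin{proof}
We have $Q_{\bar z}h_S+Q_{-\bar z}h_{S^c}=Q_zh=Q_{\bar z}c+\tau b$.
Substituting for $b$ the last expression in \eqref{eq:two}, taken at
$\bar z$, gives $Q_{\bar z}a+Q_{-\bar z}a'=0$ with
\[
 a=h_S-c-\tau u_{\bar D^c},\qquad a'=h_{S^c}-\tau u_{\bar D}.
\]
There are four types of coordinates:
\[
\begin{array}{lll}
 i\in S,\ i\notin\bar D:    & a_i=h_i-c_i-\tau u_i,\quad & a_i'=0,\\
 i\notin S,\ i\notin\bar D: & a_i=-c_i-\tau u_i,         & a_i'=h_i,\\
 i\in S,\ i\in\bar D:       & a_i=h_i-c_i,               & a_i'=-\tau u_i,\\
 i\notin S,\ i\in\bar D:\quad & a_i=-c_i,                & a_i'=h_i-\tau u_i.
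\end{array}
\]
The product $a_ia_i'$ can be positive only in the last two rows, and only
when both factors are negative. In that case $h_i\ge0$ gives
$|a_i|\le c_i$ and $|a_i'|\le\tau u_i$. Hence $\|\mu\|\le\phi(\tau)$ in
Lemma~\ref{lem:secant}, and
\[
 \bigl\|\max\{|a|,|a'|\}\bigr\|\le\chi\phi(\tau).
\]
For $i\in S$ we have $|a_i|\ge(c_i-h_i)_+$, which proves the first
inequality. Every $i\in D(z)$ belongs to the second or third row, where
$\max\{|a_i|,|a_i'|\}\ge\tau u_i$. Thus
$\tau\|u_{D(z)}\|\le\chi\phi(\tau)$, and Lemma~\ref{lem:mismatch} gives the
second inequality.
\end{proof}

\subsection{The expected number of flips in one phase}
A flip of coordinate $i$ from $\bar z_i$ to $-\bar z_i$ is a
\emph{departure}. The flips of a coordinate alternate and begin with a
departure, so at least half of the flips in a phase are departures. We can
count them because, at a signature with $z_i=\bar z_i$, the variable $c_i$
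affects no clock other than the $i$th.

\begin{lemma}[Crossing estimate]\label{lem:cross}
Let $T:(0,\infty)^n\to(0,\infty)$ be measurable and nondecreasing in each
coordinate. Let $L\subseteq[n]$, and suppose $\lambda_i\le\lambda$ for all
$i\in L$. The number $X$ of departures of coordinates in $L$ made by the
continued run at times at most $T(c)$ satisfies
\[
 \E X\le\lambda\,p\,\chi^{p+1}\,
 \E\int_0^{T(c)}\phi(\tau)^p\,\frac{d\tau}{\tau}.
\]
\end{lemma}

\begin{proof}
Fix $i\in L$ and $z\in\cZ$ with $z_i=\bar z_i$ and $m_i(z)>0$. Let
$\mathcal A_{z,i}$ be the event that $c$ is generic and the run flips $i$
at signature $z$ at a time at most $T(c)$. No signature recurs, so $\E X$
is the sum of the probabilities of these events.

Condition on $c_{-i}=(c_j)_{j\ne i}$. The $i$th columns of $Q_z$ and
$Q_{\bar z}$ coincide, so $Q_z^{-1}Q_{\bar z}e_i=e_i$. By \eqref{eq:hz}, the
set and the function
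\[
 J=\{\tau\ge0:h_j^z(\tau)\ge0\text{ for all }j\ne i\},\qquad
 \xi(\tau)=c_i-h_i^z(\tau)
\]
depend only on $c_{-i}$. The function $\xi$ is affine with slope $m_i(z)$.
On $\mathcal A_{z,i}$ we have $c_i=\xi(\tau)>0$ for some $\tau\in J$ with
$\tau\le T(c)$. The density of $c_i$ at $t>0$ is
$\lambda_ip\,t^{p-1}\exp(-\lambda_it^p)$. Put $J_+=\{\tau\in J:\xi(\tau)>0\}$.
The substitution $t=\xi(\tau)$ yields
\[
 \PP(\mathcal A_{z,i}\mid c_{-i})\le
 \int_{J_+}\lambda_ip\,\xi(\tau)^{p-1}m_i(z)\,
 e^{-\lambda_i\xi(\tau)^p}\,
 \ind\{\tau\le T(\xi(\tau),c_{-i})\}\,d\tau .
\]
Since $T$ is nondecreasing in $c_i$,
\[
 e^{-\lambda_i\xi(\tau)^p}\,\ind\{\tau\le T(\xi(\tau),c_{-i})\}
 \le\PP\bigl(c_i>\xi(\tau),\ \tau\le T(c)\bigm|c_{-i}\bigr).
\]
If $\tau\in J$ and $c_i>\xi(\tau)$, then $h^z(\tau)\ge0$. Removing the
conditioning and using Tonelli's theorem, we obtain
\[
 \PP(\mathcal A_{z,i})\le\lambda p\,\E\int_0^{T(c)}
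 \ind\{h^z(\tau)\ge0\}\,\bigl(c_i-h_i^z(\tau)\bigr)_+^{p-1}m_i(z)\,d\tau ,
\]
where the power is read as $1$ if $p=1$.

Now sum over $i$ for fixed $z$. By H\"older's inequality and
Lemma~\ref{lem:local}, the sum of the integrands is at most
\[
 \ind\{h^z(\tau)\ge0\}\,\bigl(\chi\phi(\tau)\bigr)^{p-1}
 \chi^2\frac{\phi(\tau)}\tau .
\]
By Lemma~\ref{lem:path}, for generic $c$ these indicators sum to one over
$z\in\cZ$ at almost every $\tau$. This proves the estimate.
\end{proof}

The cost of a phase can now be charged to any set of incorrect coordinates
that carries nearly all of the error.

\begin{lemma}[Cost of a phase]\label{lem:phase}
Consider a phase starting at $\bar z$, and let $U=\|u_{\bar D}\|$. Let
$Y\subseteq\bar D$ be a set, chosen independently of $c$, with
\begin{equation}\label{eq:tail}
 \|u_{\bar D\setminus Y}\|^p\le\tfrac12(\varepsilon U)^p,
\end{equation}
and put $N=\sum_{i\in Y}1/\lambda_i$. If $\lambda_i\le\lambda$ on $L$, then
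the expected number of departures of coordinates in $L$ during the phase is
at most $\lambda\Gamma N$. The expected number of all flips in the phase is
at most $2\Gamma N$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mismatch} gives $U>0$. The ratio $\phi(\tau)/\tau$ is
continuous and nonincreasing, equals $U$ for small $\tau$, and tends to zero.
Define
\[
 T=T(c)=\min\{\tau>0:\phi(\tau)\le\varepsilon U\tau\}.
\]
Then $\phi(T)=\varepsilon UT$. The function $T$ is measurable, and it is
nondecreasing in $c$ because $\phi$ is. By Lemmas~\ref{lem:path},
\ref{lem:local} and~\ref{lem:mismatch},
\[
 \|m(z(T))\|\le\chi^2\varepsilon U=\frac U{2\chi}\le\frac12\|m(\bar z)\| .
\]
Hence every flip of the phase has time at most $T$.

Use $\phi(\tau)\le\tau U$ for $\tau\le\varepsilon T$ and
$\phi(\tau)\le\phi(T)$ for $\varepsilon T\le\tau\le T$. This gives
\[
 p\int_0^T\phi(\tau)^p\,\frac{d\tau}\tau
 \le\phi(T)^p\Bigl(1+p\ln\frac1\varepsilon\Bigr).
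\]
By \eqref{eq:phi} and \eqref{eq:tail},
\[
 \phi(T)^p\le\sum_{i\in Y}c_i^p+T^p\|u_{\bar D\setminus Y}\|^p
 \le\sum_{i\in Y}c_i^p+\frac12\phi(T)^p .
\]
Each $c_i^p$ is exponential with mean $1/\lambda_i$, so
$\E\,\phi(T)^p\le2N$. Lemma~\ref{lem:cross} now gives the first assertion.
For the second, take $L=[n]$ and $\lambda=1$, and double the number of
departures.
\end{proof}

\subsection{Counting across phases}
The number of phases can grow with $n$, and a single phase can cost order
$n$ flips. The following lemma shows that the costs nevertheless add up to a
linear total. For positive weights $\omega_i$, write
$\omega(Y)=\sum_{i\in Y}\omega_i$.

\begin{lemma}[Weighted amplitude counting]\label{lem:count}
Let $D_0,D_1,\ldots$ be a finite sequence of subsets of $[n]$ with union
$D_*$, and let $U_j=\|u_{D_j}\|$. Suppose that
$U_{j+\ell}\le\varepsilon U_j/4$ whenever both terms are defined. Put
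\begin{equation}\label{eq:Nj}
 N_j=\min\Bigl\{\omega(Y):Y\subseteq D_j,\
 \|u_{D_j\setminus Y}\|^p\le\tfrac12(\varepsilon U_j)^p\Bigr\}.
\end{equation}
Then $\sum_jN_j\le\ell\,\omega(D_*)$.
\end{lemma}

\begin{proof}
For $t\ge0$, let
$\Phi(t)=\max\{\omega(P):P\subseteq D_*,\ \|u_P\|^p\le t\}$. This function
is nondecreasing and takes values in $[0,\omega(D_*)]$. Put
$t_j=\frac12(\varepsilon U_j)^p$, and let $P$ attain $\Phi(t_j)$. The set
$Y=D_j\setminus P$ is feasible in \eqref{eq:Nj}, and
$\|u_{P\cup D_j}\|^p\le t_j+U_j^p\le2U_j^p$. Therefore
\[
 N_j\le\omega(P\cup D_j)-\omega(P)\le\Phi(2U_j^p)-\Phi(t_j).
\]
The hypothesis gives $2U_{j+\ell}^p\le t_j$. Along each residue class of $j$
modulo $\ell$, the right-hand sides are thus increments of $\Phi$ over
nonoverlapping intervals, and they sum to at most $\omega(D_*)$.
\end{proof}

\begin{theorem}[Linear and instance-optimal flip bounds]\label{thm:main}
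Let Assumption~\ref{ass:regular} hold, let $1\le p<\infty$ and
$\chi\ge\chi_p$, and define $\Lambda$ by \eqref{eq:constants}. For every
$b\in\R^n$ and every $z^{(0)}\in\cZ$, the number of flips of
Algorithm~\ref{alg:clock} satisfies the following bounds.
\begin{enumerate}
\item[(i)] If $\theta=1$, then $\E K\le\Lambda s$.
\item[(ii)] If $\theta\le1/\Lambda$, then
$\E K\le(2\Lambda/\theta)\card(D(z^{(0)}))$.
\end{enumerate}
In particular, $\theta=1/\Lambda$ gives
$\E K\le2\Lambda^2\card(D(z^{(0)}))$.
\end{theorem}

\begin{proof}
We may assume that $z^{(0)}$ is not terminal. Let
$\bar z^0=z^{(0)},\bar z^1,\ldots$ be the starting signatures of the phases,
and put $D_j=D(\bar z^j)$, $U_j=\|u_{D_j}\|$ and $k=\card(D_0)$. Each phase
at least halves the mismatch norm. Lemma~\ref{lem:mismatch} and
$2^\ell\ge8\chi^5$ therefore give
\[
 U_{j+\ell}\le\chi^22^{-\ell}U_j\le\varepsilon U_j/4 .
\]

Set $\omega_i=1/\theta$ for $i\in D_0$ and $\omega_i=1$ otherwise. A
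coordinate $i\in D_j$ satisfies $\bar z_i^j=z_i^{(0)}$ exactly when
$i\in D_0$. In phase $j$ we thus have $1/\lambda_i=\omega_i$ for all
$i\in D_j$. Define $N_j$ by \eqref{eq:Nj}, and put $\Sigma=\sum_jN_j$. This
random variable is bounded by Corollary~\ref{cor:finite}. A minimizer in
\eqref{eq:Nj} can be chosen from $\bar z^j$ alone, before the clocks of phase
$j$ are drawn. Applying Lemma~\ref{lem:phase} conditionally on the past and
summing over $j$, we obtain
\begin{equation}\label{eq:KS}
 \E K\le2\Gamma\,\E\Sigma .
\end{equation}
Let $W=\bigl(\bigcup_jD_j\bigr)\setminus D_0$. On every trajectory,
Lemma~\ref{lem:count} gives
\begin{equation}\label{eq:SW}
 \Sigma\le\ell\bigl(k/\theta+\card(W)\bigr).
\end{equation}
Since $k+\card(W)\le s$, part (i) follows.

For part (ii), let $i\in W$, and let $j\ge1$ be the first index with
$i\in D_j$. Then $u_i>0$, and coordinate $i$ is correct in both $z^{(0)}$
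and $\bar z^{j-1}$. In phase $j-1$ it therefore has $\lambda_i=\theta$, and
it makes a departure. Hence $\card(W)$ is at most the total number of
departures made by coordinates with $\lambda_i=\theta$. The first assertion
of Lemma~\ref{lem:phase}, summed over the phases, gives
$\E\card(W)\le\theta\Gamma\,\E\Sigma$. Since $\theta\Gamma\ell\le1/2$,
taking expectations in \eqref{eq:SW} yields
\[
 \E\Sigma\le\ell k/\theta+\tfrac12\E\Sigma .
\]
Thus $\E\Sigma\le2\ell k/\theta$, and \eqref{eq:KS} completes the proof.
\end{proof}

\begin{remark}[Instance optimality]
By Lemma~\ref{lem:mismatch}, a terminal signature has no incorrect
coordinate. Every single-flip trajectory therefore has length at least
$\card(D(z^{(0)}))$. Part (ii) matches this on each instance up to a factor
that depends only on $p$ and $\chi$. Chen and Xia obtain exactly
$\card(D(z^{(0)}))$ flips under small-norm and near-diagonal conditions,
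where a correct sign is never reversed \cite{chxi2026a}. Here correct signs
may be reversed, and the proof shows that the resulting errors do not
proliferate in expectation.
\end{remark}

\subsection{Sharpness of the dependence on conditioning}
Call a rule \emph{candidate-based} if each choice depends only on internal
randomness and on the signatures and candidates seen so far.
Algorithm~\ref{alg:clock} is of this kind, as are the least-index,
Gauss--Southwell, cyclic and uniformly random rules. For such rules, the
exponent $p+1$ in Theorem~\ref{thm:main}(i) can be lowered by at most one.

\begin{proposition}[A lower bound]\label{prop:lower}
Let $s\ge1$ and $q\ge2$ be integers. For every candidate-based rule, there
is an instance of \eqref{eq:gave} in dimension $sq$ with support size $s$,
$\card(D(-\one))=s$ and $\chi_p=1+(q-1)^{1/p}$, on which the rule started
at $-\one$ satisfies
\[
 \E K\ge\tfrac12(q+1)s>\tfrac12(\chi_p-1)^ps .
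\]
\end{proposition}

\begin{proof}
Take $s$ uncoupled blocks of size $q$. In each block, independently choose
a uniformly random index $j$ and impose
\[
 x_j=1,\qquad x_i+\tfrac12|x_j|=\tfrac12\quad(i\ne j).
\]
On this block $A=I$ and $B=-\frac12(\one-e_j)e_j^T$. Since $B\Xi B=0$,
regularity holds and $H(\Xi)=B$, which gives the value of $\chi_p$. The
solution on the block is $e_j$.

The candidate on the block is $\one$ whenever $z_j=-1$, and it is $e_j$
whenever $z_j=1$. Thus each coordinate is flipped at most once, and the
block is finished exactly when $j$ is flipped. Until then, conditionally on
all observations, $j$ is uniform among the unflipped coordinates of the
block. The number of flips in the block is therefore uniform on $[q]$.
The total has mean $s(q+1)/2$, so some choice of the indices attains at
least this value.
\end{proof}

\section{Consequences for classical matrix classes}\label{sec:classes}
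We now bound $\chi_p$ under the usual solvability conditions and translate
Theorem~\ref{thm:main} to complementarity problems. We then return to the
deterministic greedy rules.

\subsection{Contractions and diagonal scaling}
Put $C=A^{-1}B$, so that $H(\Xi)=(I-C\Xi)^{-1}C$. For a positive diagonal
matrix $\Delta$, the substitution $\tilde x=\Delta x$ replaces $H(\Xi)$ by
$\Delta H(\Xi)\Delta^{-1}$ and preserves every mismatch set. Flips chosen
for the scaled equation are therefore valid for the original one.

\begin{corollary}[Contractive equations]\label{cor:contract}
Let $r<1$ and $\theta=1$.
\begin{enumerate}
\item[(i)] If $\|C\|_p\le r$, then Theorem~\ref{thm:main} holds with
$\chi=(1+r)/(1-r)$. In particular, AVE~\eqref{eq:ave} with
$\|A^{-1}\|_2\le r$ is solved in
$\mathcal O\bigl(s(1-r)^{-3}\log^2\frac2{1-r}\bigr)$ expected flips.
\item[(ii)] If $\rho(|C|)\le r$, then after a diagonal scaling computed by
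one linear solve, the rule with $p=1$ makes
$\mathcal O\bigl(s(1-r)^{-2}\log^2\frac2{1-r}\bigr)$ expected flips.
\end{enumerate}
\end{corollary}

\begin{proof}
In (i), the Neumann series gives regularity and $\gamma_p\le r/(1-r)$. In
(ii), let $r'=(1+r)/2$ and $\nu=(I-|C|^T/r')^{-1}\one>0$. Then
$|C|^T\nu\le r'\nu$, so $\Delta=\Diag(\nu)$ satisfies
$\|\Delta C\Delta^{-1}\|_1\le r'$. Apply (i) to the scaled equation.
\end{proof}

The instances in Proposition~\ref{prop:lower} have $\chi_\infty=2$ for all
$q$. For $p=\infty$, a bound in terms of $s$ must therefore use the matrix.
One scaling is enough.

\begin{corollary}[Conditioning in the infinity norm]\label{cor:infty}
For every $\gamma\ge1$ there are finite constants $p$ and $\chi$, depending
only on $\gamma$, with the following property. If
$\gamma_\infty\le\gamma$ and $\nu=(I-|C|^T/(2\gamma))^{-1}\one$, then the
equation scaled by $\Delta=\Diag(\nu)^{1/p}$ has $\chi_p\le\chi$. It is
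consequently solved in $\mathcal O_\gamma(\card(D(z^{(0)})))$ expected flips.
\end{corollary}

\begin{proof}
Since $\rho(|C|)\le\|H(0)\|_\infty\le\gamma$, we have $\nu>0$ and
$|C|^T\nu\le2\gamma\nu$. Write
$\|x\|_{p,\nu}=(\sum_i\nu_i|x_i|^p)^{1/p}$, so that
$\|C\|_{1,\nu}\le2\gamma$. We must bound $\|H(\Xi)\|_{p,\nu}$ for
$\Xi\in\cX$. For complex $t$, put $f(t)=(I-tC\Xi)^{-1}C$. The identity
\[
 f(t)=\bigl(I-(t-t_0)f(t_0)\Xi\bigr)^{-1}f(t_0),\qquad t_0\in[-1,1],
\]
shows that $f$ is analytic, with $\|f\|_\infty\le2\gamma$, on the convex set
$\Omega$ of points at distance less than $1/(2\gamma)$ from $[-1,1]$. The
Neumann series also gives $\|f(t)\|_{1,\nu}\le4\gamma$ for
$|t|\le1/(4\gamma)$.

Let $\varphi$ map the unit disc conformally onto $\Omega$ with
$\varphi(0)=0$. Put $\zeta_0=\varphi^{-1}(1)$, and choose $\eta\in(0,1)$ such
that $|\varphi(\zeta)|\le1/(4\gamma)$ for $|\zeta|\le\eta$. These choices
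depend only on $\gamma$. By Cauchy's estimates, the Taylor coefficients
$f_k$ of $f\circ\varphi$ satisfy $\|f_k\|_\infty\le2\gamma$ and
$\|f_k\|_{1,\nu}\le4\gamma\eta^{-k}$. The Riesz--Thorin theorem gives
$\|f_k\|_{p,\nu}\le4\gamma\eta^{-k/p}$. Choose $p$ so large that
$\eta^{-1/p}|\zeta_0|<1$. Then
\[
 \|H(\Xi)\|_{p,\nu}=\Bigl\|\sum_{k\ge0}f_k\zeta_0^k\Bigr\|_{p,\nu}
 \le\frac{4\gamma}{1-\eta^{-1/p}|\zeta_0|},
\]
and Theorem~\ref{thm:main}(ii) applies.
\end{proof}

\begin{example}[Conditioning without contraction]
Let $A_0=I+\frac23P$, where $P$ is a cyclic permutation matrix of order
three, and let $B=I$. Then
$\det(A_0-\Xi)=\prod_i(1-\Xi_{ii})+8/27>0$ on $\cX$, while
$\rho(A_0^{-1})=3/\sqrt7>1$. Block-diagonal copies of $A_0$ have the same
$\gamma_p$ in every dimension, and their inverses are not contractions in
any norm. Adding an arbitrary matrix of $p$-norm at most $1/(2\gamma_p)$
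preserves regularity and at most doubles $\gamma_p$.
Theorem~\ref{thm:main} is thus linear on this whole family.
\end{example}

\subsection{P-matrix complementarity problems}
Let $M$ be a P-matrix, that is, a matrix whose principal minors are all
positive. For every $q\in\R^n$, the problem
\begin{equation}\label{eq:lcp}
 y=Mv+q,\qquad y\ge0,\quad v\ge0,\qquad y^Tv=0
\end{equation}
has a unique solution \cite{cps1992}. A signature $z$ specifies the
complementary basis containing $y_i$ if $z_i=1$ and $v_i$ if $z_i=-1$. Let
$M_z$ be the corresponding principal pivot transform, which expresses the
basic variables in terms of the nonbasic ones.

\begin{corollary}[Linearly many principal pivots]\label{cor:lcp}
Let $\chi\ge1+\max_z\|M_z-I\|_p$. For every $q$ and every initial
complementary basis, Algorithm~\ref{alg:clock} solves \eqref{eq:lcp} by
single principal pivots on negative basic variables. With $\theta=1$ it
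makes at most $\Lambda n$ expected pivots. With $\theta=1/\Lambda$ it makes
at most $2\Lambda^2k$, where $k$ is the number of variables that are
positive at the solution and absent from the initial basis.
\end{corollary}

\begin{proof}
With $x=y-v$, problem \eqref{eq:lcp} becomes \eqref{eq:gave} for $A=I+M$,
$B=M-I$ and $b=2q$. Unique solvability gives regularity. Column $i$ of
$Q_z$ is $2e_i$ if $z_i=1$ and $-2Me_i$ otherwise, so $w(z)$ lists the
values of the basic variables. Since $Q_{-z}=-Q_z-2B$,
\[
 M_z=-Q_z^{-1}Q_{-z}=I+2ZH(Z).
\]
The maximum in \eqref{eq:chi} is attained at a signature, so
$\chi_p=1+\max_z\|M_z-I\|_p$. Now apply Theorem~\ref{thm:main}.
\end{proof}

\begin{remark}
Suppose that $\|M\|_2\le1$ and $v^TMv\ge\sigma\|v\|_2^2$ for all $v$, where
$\sigma>0$ and $M$ need not be symmetric. Any pair $(M_za,a)$ arises from a
pair $(Mv,v)$ by exchanging corresponding coordinates. Hence
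$a^TM_za=v^TMv\ge\frac\sigma2\|M_za\|_2^2$, so $\|M_z\|_2\le2/\sigma$.
Corollary~\ref{cor:lcp} then holds with $p=2$ and $\chi=2+2/\sigma$.
\end{remark}

\subsection{Greedy rules under uniform polarity alone}
Let $B=I$. Following \cite{chxi2026a}, we say that $A$ has \emph{uniform
polarity with ratio} $\kappa=\beta/\alpha$ if, for every $z\in\cZ$, the
matrix $A-Z$ is nonsingular and the vector
\[
 \pi(z)=\one+(A-Z)^{-T}z
\]
has all its entries in $[\alpha,\beta]$, where $\alpha>0$. Put
$F(z)=z^Tx(z)$ and $G(z)=\max_{\cZ}F-F(z)$. Chen and Xia
\cite[Lemma~3.5 and Theorem~3.7]{chxi2026a} proved that \eqref{eq:ave} is
then uniquely solvable for every $b$, and that for all $z\in\cZ$ and
$S\subseteq[n]$,
\begin{equation}\label{eq:CX}
 F(z^S)-F(z)=-2\sum_{i\in S}w_i(z)\pi_i(z^S),\qquad
 G(z)=2\sum_{i\in D(z)}u_i\pi_i(z).
\end{equation}
Among the mismatched coordinates, their Gauss--Southwell rule maximizes
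$m_i(z)$ and their steepest rule maximizes $F(z^{\{i\}})$. We first note
that this class is covered by Theorem~\ref{thm:main}.

\begin{proposition}[Polarity bounds the condition number]\label{prop:polarity}
Uniform polarity with ratio $\kappa$ implies $\chi_1\le\kappa$.
\end{proposition}

\begin{proof}
Fix $z$ and $i$, and let $H=(A-Z)^{-1}$. The identity
$(A-Z)^T\pi(z)=A^T\one$ holds for every signature. Subtracting its
instances at $z$ and $z^S$ gives
\[
 \pi_i(z^S)-\pi_i(z)=-2\sum_{j\in S}H_{ji}z_j\pi_j(z^S).
\]
For $S=\{j:H_{ji}z_j<0\}$ we obtain
$\beta-\alpha\ge\pi_i(z^S)-\pi_i(z^{S^c})\ge2\alpha\sum_j|H_{ji}|$. Hence
$2\|H\|_1\le\kappa-1$ at every signature.
\end{proof}

On this class, randomization is unnecessary for a linear bound. The proof
compares the current signature with the one in which only the large
incorrect amplitudes are corrected. A related truncation appears in
Zhang's analysis of orthogonal matching pursuit \cite{zhan2011}.

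\begin{theorem}[Linear greedy bounds under polarity]\label{thm:polarity}
Suppose that $A$ has uniform polarity with ratio $\kappa$. For every $b$,
every initial signature and arbitrary tie-breaking, the Gauss--Southwell
and steepest rules satisfy
\[
 K\le s\kappa\,\inf_{t>1}\frac{t\ln(t\kappa)}{t-1}\le2s\kappa\ln(2\kappa).
\]
\end{theorem}

\begin{proof}
Let $z$ be nonterminal, let $z^+$ be its successor, and put
$g=\max_im_i(z)>0$. For either rule, the first identity in \eqref{eq:CX}
gives
\begin{equation}\label{eq:gain}
 G(z)-G(z^+)\ge2\alpha g .
\end{equation}
Let $S=\{i\in D(z):u_i>g\}$, so that $D(z^S)=D(z)\setminus S$. Using
\eqref{eq:CX} and $-w_i(z)\le g$, we find
\[
 2\alpha\sum_{i\in D(z)}u_i\le G(z)=G(z^S)+F(z^S)-F(z)
 \le2\beta\sum_{i\in D(z)}\min\{u_i,g\}.
\]
Fix $t>1$. Multiply the upper bound by $t$ and subtract the lower bound.
This yields $G(z)\le\Psi(g)$, where
\[
 \Psi(a)=\frac2{t-1}\sum_{i:u_i>0}
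 \bigl(t\beta\min\{u_i,a\}-\alpha u_i\bigr)_+,\qquad a\ge0 .
\]
The function $\Psi$ does not depend on $z$. It is continuous, piecewise
linear, nondecreasing and eventually constant, and $\Psi(0)=0$. Its $i$th
term has slope $2t\beta/(t-1)$ on $(u_i/(t\kappa),u_i)$ and slope zero
elsewhere.

For $0<y\le\max\Psi$, let $\psi(y)=\min\{a:\Psi(a)\ge y\}>0$. If
$y\le G(z)$, then $\psi(y)\le g$. By \eqref{eq:gain},
\[
 \int_{G(z^+)}^{G(z)}\frac{dy}{\psi(y)}\ge2\alpha .
\]
The intervals belonging to different flips do not overlap. Summing and
substituting $y=\Psi(a)$ gives
\[
 2\alpha K\le\int_0^{\max\Psi}\frac{dy}{\psi(y)}
 =\int_0^\infty\frac{\Psi'(a)}a\,da
 =\frac{2t\beta}{t-1}\,s\ln(t\kappa).
\]
This is the first bound, and $t=2$ gives the second.
\end{proof}

\begin{remark}
The coefficient of $s$ in the first bound tends to $1$ as $\kappa\to1$.
Since $\|A^{-1}\|_1\le\eta<1/2$ implies uniform polarity with
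$\kappa=1/(1-2\eta)$ \cite[Lemma~3.4]{chxi2026a}, both greedy rules are
linear on that class, however large $\|A^{-1}\|_\infty$ is.
\end{remark}

\section{Comparison, arithmetic cost, and scope}\label{sec:discussion}

\subsection{Flip bounds and arithmetic cost}
Table~\ref{tab:comparison} places the results next to the earlier ones.

\begin{table}[ht]
\centering\small
\caption{Flip bounds in exact arithmetic. Bounds for the clock rule hold in
expectation, $k=\card(D(z^{(0)}))$, and GS stands for Gauss--Southwell.}
\label{tab:comparison}
\setlength{\tabcolsep}{4pt}
\begin{tabularx}{\textwidth}{@{}l>{\raggedright\arraybackslash}Xll@{}}
\toprule
Rule & Hypothesis & Flips & Source\\
\midrule
GS / steepest & Polarity $\kappa$, $\|A^{-1}\|_\infty\le r<1$ &
 $s\kappa(1+r)/(1-r)$ & \cite{chxi2026a}\\
GS / steepest & Polarity $\kappa$ &
 $\mathcal O(ns\kappa\log(1+\kappa))$ & \cite{chxi2026a}\\
GS & $\|A^{-1}\|_\infty\le r<1$ & $n2^{1+4r/(1-r)^2}$ & \cite{chxi2026b}\\
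\midrule
GS / steepest & Polarity $\kappa$ & $2s\kappa\ln(2\kappa)$ &
 Theorem~\ref{thm:polarity}\\
Clock, $\theta=1$ & Regularity, $\chi_p\le\chi$ &
 $\mathcal O(p\chi^{p+1}\log^2(2\chi)s)$ & Theorem~\ref{thm:main}(i)\\
Clock, $\theta=1/\Lambda$ & Regularity, $\chi_p\le\chi$ & $2\Lambda^2k$ &
 Theorem~\ref{thm:main}(ii)\\
Clock, scaled & Regularity, $\gamma_\infty\le\gamma$ &
 $\mathcal O_\gamma(k)$ & Corollary~\ref{cor:infty}\\
\bottomrule
\end{tabularx}
\end{table}

A flip changes one column of $Q_z$, so $Q_z^{-1}$ and $w(z)$ can be updated
in $\mathcal O(n^2)$ operations. The ratio test, the restart test and a
possible new draw of clocks add $\mathcal O(n)$ operations per flip. For
fixed $p$ and $\chi$, the exact solution is thus found in $\mathcal O(n^3)$
expected operations, with no dependence on $b$ or on the smallest nonzero
entry of $u$. If $Q_{z^{(0)}}^{-1}$ is already available, for example from
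a previous right-hand side, Theorem~\ref{thm:main}(ii) reduces this to
$\mathcal O((k+1)n^2)$.

\subsection{Scope and open questions}
These counts assume exact real arithmetic, with $p$th powers and sampling
of the clocks at unit cost. We make no claim about rounding errors or
practical running time, and the constants have not been optimized. The
condition number can be exponential in the encoding length, so the results
do not give a polynomial-time algorithm for all P-matrix LCPs.

Three questions remain. The first is whether a deterministic rule with
$\mathcal O(n^2)$ work per flip is linear whenever $\chi_2$ is bounded. The
second is whether the correct exponent in Theorem~\ref{thm:main}(i) is $p$,
$p+1$, or lies between them. The third is whether a single rule can be
instance-optimal without being given a bound on $\chi_p$.

\section{Conclusion}\label{sec:conclusion}
A bounded condition number suffices for linear flip complexity. The
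restarted clock rule terminates on the same class as Rohn's rule, and on
every well-conditioned part of that class its expected number of flips is
linear in the support size. With a bias toward the initial signature, it
comes within a constant factor of the shortest correction path. The same
conclusions hold for principal pivoting on P-matrix LCPs. Under uniform
polarity, the deterministic greedy rules of Chen and Xia are linear without
any additional norm assumption.

\begin{thebibliography}{99}
\small

\bibitem{chxi2026a}
C.~Chen and Y.~Xia.
Sharp linear bounds and exponential separation for single-flip methods in
absolute value equations. arXiv preprint, September 2026.

\bibitem{chxi2026b}
C.~Chen and Y.~Xia.
Linear flip complexity of the Gauss--Southwell rule for absolute value
equations. arXiv:2609.12763, version dated December 8, 2026.

\bibitem{chxi2006}
X.~Chen and S.~Xiang.
Computation of error bounds for P-matrix linear complementarity problems.
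\emph{Math. Program.}, 106:513--525, 2006.

\bibitem{cps1992}
R.~W. Cottle, J.-S. Pang, and R.~E. Stone.
\emph{The Linear Complementarity Problem}. Academic Press, 1992.

\bibitem{daha2016}
D.~Dadush and N.~H\"ahnle.
On the shadow simplex method for curved polyhedra.
\emph{Discrete Comput. Geom.}, 56:882--909, 2016.

\bibitem{nave2026}
M.~E.-Nagy and L.~A. V\'egh.
Handicap reduction for linear complementarity problems.
arXiv:2605.10701, 2026.

\bibitem{faki2026}
C.~Fan and J.~Kim.
Polynomial-time fixed-point computation in every fixed $\ell_p$ norm.
arXiv:2612.20066, 2026.

\bibitem{fear2026}
J.~Fearnley.
How OpenAI solved the $L_\infty$-norm contraction problem in polynomial
time. arXiv:2612.02217, 2026.

\bibitem{ffgl2009}
J.~Foniok, K.~Fukuda, B.~G\"artner, and H.-J. L\"uthi.
Pivoting in linear complementarity: two polynomial-time cases.
\emph{Discrete Comput. Geom.}, 42:187--205, 2009.

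\bibitem{survey}
M.~Hlad\'ik, H.~Moosaei, F.~Hashemi, S.~Ketabchi, and P.~M. Pardalos.
An overview of absolute value equations: from theory to solution methods
and challenges. arXiv:2404.06319, 2024.

\bibitem{katz1965}
J.~Katzenelson.
An algorithm for solving nonlinear resistor networks.
\emph{Bell Syst. Tech. J.}, 44:1605--1620, 1965.

\bibitem{kesp2006}
J.~A. Kelner and D.~A. Spielman.
A randomized polynomial-time simplex algorithm for linear programming.
In \emph{Proc. 38th ACM Symposium on Theory of Computing}, 51--60, 2006.

\bibitem{lemk1965}
C.~E. Lemke.
Bimatrix equilibrium points and mathematical programming.
\emph{Management Sci.}, 11:681--689, 1965.

\bibitem{mang2007}
O.~L. Mangasarian.
Absolute value programming.
\emph{Comput. Optim. Appl.}, 36:43--53, 2007.

\bibitem{mame2006}
O.~L. Mangasarian and R.~R. Meyer.
Absolute value equations.
\emph{Linear Algebra Appl.}, 419:359--367, 2006.

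\bibitem{morr2002}
W.~D. Morris, Jr.
Randomized pivot algorithms for P-matrix linear complementarity problems.
\emph{Math. Program.}, 92:285--296, 2002.

\bibitem{murt1978}
K.~G. Murty.
Computational complexity of complementary pivot methods.
\emph{Math. Program. Study}, 7:61--73, 1978.

\bibitem{pach1985}
J.-S. Pang and R.~Chandrasekaran.
Linear complementarity problems solvable by a polynomially bounded pivoting
algorithm. \emph{Math. Program. Study}, 25:13--27, 1985.

\bibitem{raru2022}
M.~Radons and S.~M. Rump.
Convergence results for some piecewise linear solvers.
\emph{Optim. Lett.}, 16:1663--1673, 2022.

\bibitem{rohn1989}
J.~Rohn.
Systems of linear interval equations.
\emph{Linear Algebra Appl.}, 126:39--78, 1989.

\bibitem{rohn2009}
J.~Rohn.
An algorithm for solving the absolute value equation.
\emph{Electron. J. Linear Algebra}, 18:589--599, 2009.

\bibitem{wush2021}
S.~Wu and S.~Shen.
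On the unique solution of the generalized absolute value equation.
\emph{Optim. Lett.}, 15:2017--2024, 2021.

\bibitem{zahl2023}
M.~Zamani and M.~Hlad\'ik.
Error bounds and a condition number for the absolute value equations.
\emph{Math. Program.}, 198:85--113, 2023.

\bibitem{zhan2011}
T.~Zhang.
Sparse recovery with orthogonal matching pursuit under RIP.
\emph{IEEE Trans. Inform. Theory}, 57:6215--6221, 2011.

\end{thebibliography}
\end{document}
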